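\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\en}{\operatorname{en}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cost}{\operatorname{cost}_S}
\newcommand{\abort}{\operatorname{abort}_S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Guaranteeing Deep Network Generalization by Maximum Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep networks generalize with far more parameters than training samples. Maximum entropy of the neurons has been proposed as the reason, but the proposal came without a generalization bound. This paper proves one. For a network of stochastic logistic neurons, let $D$ be the amount by which the joint entropy of the neurons, given a random training input, falls short of its maximum. We show that $\tilde O(Dd+D^2\min\{L,D\})$ samples give uniform convergence at any fixed accuracy, where $d$ is the input dimension and $L$ is the depth. The number of neurons, the weights and the data distribution are arbitrary, and the bound stays polynomial at unbounded depth. For $L\ge3$, $\Omega(Dd+D^2)$ samples are necessary. The bound is therefore optimal up to logarithms at each fixed depth $L\ge3$, and at unbounded depth when $d\ge D^2$. No polynomial bound of this kind holds for the information bottleneck, for entropy measured one neuron at a time, or for rectified neurons.
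\end{abstract}

\section{Introduction}
Deep networks can fit random labels and yet generalize on real ones~\citep{zhang}. An explanation must therefore name some quantity that is small for the networks that generalize. Classical bounds use the number of parameters~\citep{baumhaussler,bhlm}, and so does the bound of \citet{pour} for noisy networks with unbounded weights. Bounds that avoid counting parameters use norms of the weights~\citep{bft,golowich}. Compression results rely on noise stability~\citep{arora} or on analytic constants that depend on the weights~\citep{wang}. The information bottleneck looks at the activations instead~\citep{shwartz}, but alone it does not give the conjectured bound for a learned encoder~\citep{hafez}. Existing repairs add the information between the encoder and the sample~\citep{kawaguchi}, or describe the training and test representations jointly~\citep{sefidgaran}.

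Maximum Entropy (ME) offers another quantity. The principle prefers the most random model that agrees with the data~\citep{jaynes}. \citet{zheng} viewed each neuron of a deep neural network (DNN) as a binary random feature produced by logistic regression, and feature learning as maximizing the entropy of these features given the input. They argued that generalization follows. Their argument involves no sample size, and it leaves open whether high entropy of the neurons can prevent a large network from overfitting.

This paper shows that it can, with a polynomial number of samples, for networks of any size, depth and weights.
\begin{itemize}
\item Section 2 compares three ways to measure the entropy of neurons, and explains why nearly random neurons cannot simply be pruned.
\item Section 3 defines the entropy deficit and states the \emph{Maximum Entropy Generalization Theorem}, with upper and lower bounds.
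\item Section 4 gives the two results behind the upper bound. A DNN with small deficit is close to a mixture of small programs, and these programs generalize.
\item Section 5 shows that the guarantee is lost if the joint entropy is replaced by either of the other two measures, or if the logistic neuron is replaced by a rectified one.
\end{itemize}

There are three contributions:
\begin{enumerate}
\item We bound the generalization gap in terms of the input dimension and the entropy deficit on the training set alone. To our knowledge, this is the first bound polynomial in an entropy of the activations that is free of width, depth and weights. In the regimes where it is tight, one nat of deficit costs as many samples as one threshold neuron, up to logarithms.
\item We prove that a network with deficit $D$ can be simulated on most of its training inputs with $\mathrm{poly}(D)$ gates, however wide or deep it is.
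\item We separate maximum entropy exponentially from the information bottleneck. We also show that the neuron-by-neuron objective of \citet{zheng} guarantees generalization with one hidden layer, and fails with two hidden layers and a shortcut.
\end{enumerate}

\section{Revisiting Generalization and Neuron Entropy}
Let $X$ be a random training input and let $T=(T_1,\dots,T_N)$ be the binary neurons of a stochastic network. Three quantities could express that $T$ is as random as possible:
\begin{itemize}
\item \textbf{Joint deficit}: $N\log2-H(T|X)$. This is the divergence of all activations from independent fair coins. It is the binary analogue of the variational penalty of \citet{alemi}, applied to the whole network.
\item \textbf{Neuronwise deficit}: $\sum_v(\log2-H(T_v|X))$. This is the relaxed objective of \citet{zheng}, with equal coefficients.
\item \textbf{Bottleneck}: the mutual information $I(X;T)$.
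\end{itemize}
The first is at least as large as each of the others. We will see that it is the only one of the three that gives a polynomial guarantee.

A deterministic neuron adds $\log 2$ to the joint deficit, so a network with deficit $D$ has $O(D)$ such neurons. One might hope to keep these and discard the rest. This fails. If $N$ independent neurons each have bias $N^{-1/2}$ towards the label, their total deficit is $O(1)$, yet their majority has constant correlation with the label. Such weak neurons may also feed one another through any number of layers, and they may be read with arbitrarily large weights. Hence the networks with deficit at most $D$ have no common bound on their number of parameters or on their weight norms.

\section{Entropy Condition for Generalization}
Throughout, $S=((x_i,y_i))_{i=1}^m$ is an i.i.d.\ sample from an arbitrary distribution on $\R^d\times\{\pm1\}$. We write $\E_S$ and $\Pr_S$ when $(X,Y)$ is drawn uniformly from $S$. Logarithms are natural. The letters $C,c$ denote positive absolute constants whose values may change from line to line.

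\subsection{Stochastic Logistic Network \& Entropy Deficit}
For $a\in\R^n$, let
\[
P_a(t)=\prod_{v=1}^n\frac{e^{t_va_v}}{2\cosh a_v},\qquad t\in\{\pm1\}^n .
\]
This is the distribution of maximum entropy with mean $\tanh a$, where $\tanh$ acts on each coordinate. Our model is the sigmoid belief network of \citet{neal}, conditioned on an input.

\begin{definition}
(Stochastic Logistic Network)\quad A network with $N$ neurons is given by $U\in\R^{N\times d}$, $u\in\R^N$ and a strictly lower triangular $W\in\R^{N\times N}$. On input $x$, the neurons $T_1,\dots,T_N\in\{\pm1\}$ are drawn in order, with $T_v\sim P_{a_v}$, where $a=Ux+u+WT$. We call $a_v$ the field of neuron $v$. The prediction is $T_N$, and its test and training errors are
\[
R=\Pr(T_N\ne Y),\qquad R_S=\Pr\nolimits_S(T_N\ne Y).
\]
The depth is the largest number of neurons on a directed path of nonzero entries of $W$.
\end{definition}

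Layered networks and networks with arbitrary shortcuts are special cases. With two classes, the softmax output is itself a logistic neuron.

\begin{definition}
(Entropy Deficit)\quad The entropy deficit of a network on $S$ is
\[
\Delta_S=N\log2-\frac1m\sum_{i=1}^mH(T|X=x_i).
\]
\end{definition}

Let $\varphi(a)=a\tanh a-\log\cosh a$, the divergence $\KL(P_a\|P_0)$ for one neuron. By the chain rule, $\Delta_S=\sum_v\E_S\,\varphi(a_v)$. Thus the deficit can be estimated from forward passes on the training inputs. We will use
\begin{equation}\label{eq:phi}
\tfrac14\min\{1,a^2\}\le\varphi(a)\le\min\{1,a^2\}.
\end{equation}
The left side follows from Pinsker's inequality, which gives $\varphi(a)\ge\frac12\tanh^2a$. The right side follows from $\varphi\le\log 2$ and $|\varphi'(a)|\le|a|$.

\subsection{Maximum Entropy Generalization Theorem}

\begin{theorem}[Maximum Entropy Generalization Theorem]
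Let $D\ge1$, $L\in\{1,2,\dots,\infty\}$ and $\varepsilon,\delta\in(0,\frac12]$.

\noindent\textbf{(Upper bound)} Suppose that
\begin{equation}\label{eq:main}
m\ge C\log^C\!\Big(\frac{2Dd}{\varepsilon}\Big)\left(\frac{Dd+\log(1/\delta)}{\varepsilon^2}+\frac{D^2\min\{L,D\}}{\varepsilon^4}\right).
\end{equation}
Then, with probability at least $1-\delta$, every stochastic logistic network of depth at most $L$ with $\Delta_S\le D$ satisfies $|R-R_S|\le\varepsilon$.

\noindent\textbf{(Lower bound)} Let $D\ge4$, $L\ge3$ and $\varepsilon,\delta\le1/200$. If the same conclusion holds for all distributions, then $m\ge c\,(Dd+D^2)/\varepsilon^2$.
\end{theorem}

Appendix A deduces this theorem from the results of Section 4. The upper bound holds simultaneously for all $N$ and all weights, so it applies to any training algorithm. Nothing is assumed about the entropy on unseen inputs. The deterministic classifier that returns the more likely value of $T_N$ has test error at most $2R$.

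At fixed accuracy, the two bounds agree up to logarithms if $L$ is bounded or if $d\ge D\min\{L,D\}$. If $d\ge D^2/\varepsilon^2$ and $\delta$ is fixed, the sample complexity is $\tilde\Theta(Dd/\varepsilon^2)$ for every $L\ge3$, including $L=\infty$. In the remaining cases the bounds differ, at fixed accuracy, by a factor of at most $\min\{L,D\}$ and logarithms.

The theorem makes ME a valid learning rule. Suppose that some network has test error $R^*$ and expected deficit at most $\delta D$. By Markov's inequality it satisfies $\Delta_S\le D$ with probability at least $1-\delta$. Under \eqref{eq:main}, with probability at least $1-2\delta$, every network with $\Delta_S\le D$ that fits $S$ at least as well has test error at most $R^*+2\varepsilon$.

\section{Modeling DNN as a Mixture of Small Programs}
We first introduce a model of computation with finitely many parameters and bound its generalization gap. We then show that this model simulates every DNN of small deficit.

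\subsection{Programs}
A program consists of trainable gates connected by fixed logic.

\begin{definition}
(Program)\quad A skeleton specifies the following.
\begin{itemize}
\item There are $k$ gates, which produce bits $B_1,\dots,B_k\in\{\pm1\}$ in order.
\item There are $r$ registers $z\in\R^r$. The first $d$ hold the input $x$, and the others are fixed functions of the bits.
\item Each gate $g$ is logistic or threshold. A logistic gate has a fixed set $V_g$ of registers, all determined by $x$ and the earlier bits. A threshold gate has a fixed function $\chi_g$ of the earlier bits, with values in $\R^{q_g}$. We put $q=\sum_gq_g$.
\item After each gate, a fixed function of the bits so far decides whether to abort.
\end{itemize}
A program $f$ is a skeleton with parameters $\theta=(\theta_g)$. A logistic gate has field $\ip{\theta_g}{z_{V_g}}$ and draws its bit as a neuron does. A threshold gate returns $\sgn\ip{\theta_g}{\chi_g}$, where $\sgn 0=1$. The output $f(x)$ is $B_k$ if the run is complete, and $\bot$ if it aborts. The cost of a run is the sum of $\min\{1,\mathrm{field}^2\}$ over its executed logistic gates, plus the number of its executed threshold gates.
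\end{definition}

The errors $R(f)$ and $R_S(f)$ count $\bot$ as a mistake. We write $\abort(f)$ and $\cost(f)$ for the abort probability and the expected cost on a random training input.

\begin{theorem}[Program Generalization Theorem]
Fix a skeleton and $\varepsilon,\delta\in(0,\frac12]$. With probability at least $1-\delta$, every program $f$ on this skeleton satisfies
\[
R(f)\le R_S(f)+\abort(f)+C\log\frac2\varepsilon\left[\varepsilon+\frac{\big(r(1+\cost(f))+q\big)\log(2mk+1)+\log\frac1{\varepsilon\delta}}{\varepsilon m}\right].
\]
\end{theorem}

The proof is in Appendix B. Counting parameters would give $kr$ in place of $r\cost(f)$. To avoid this, we express the registers as short linear combinations of the registers of a few training runs. The noise of a logistic gate can then be moved into its weights, so that a gate with a small field carries little information. \citet{achille} bounded the information in the activations by that in the weights, and this step goes in the opposite direction. It draws on PAC-Bayes analysis with Gaussian weights~\citep{langford,catoni}, sample compression~\citep{littlestone}, and the leverage argument for uniform sampling in \citet{cohen}.

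\subsection{High-Entropy DNN is a Mixture of Small Programs}

\begin{theorem}[Network Compression Theorem]
Let $D\ge1$, $L\in\{1,2,\dots,\infty\}$, $\varepsilon\in(0,\frac12]$ and $L_0=\min\{L,D\}$. Let $\tilde O$ hide factors $C\log^C(2D/\varepsilon)$. There is a skeleton, depending only on $d,D,L,\varepsilon$, with
\[
k=\tilde O(L_0D/\varepsilon),\qquad r=d+\tilde O(L_0D/\varepsilon),\qquad q=\tilde O(L_0D^2/\varepsilon^2),
\]
that has the following property. For every sample $S$ and every network of depth at most $L$ with $\Delta_S\le D$, there is a random program $f$ on this skeleton such that

\noindent(a) $\Pr(f(x)=y)\le\Pr(T_N=y\mid X=x)+\varepsilon$ for every $x\in\R^d$ and $y\in\{\pm1\}$;

\noindent(b) $\E\abort(f)\le2\varepsilon$ and $\E\cost(f)=\tilde O(D)$.
\end{theorem}

The proof is in Appendix C. Part (a) holds at every input, because the program aborts when it meets a field that it cannot simulate. This is why the deficit has to be small only on the training set.

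The first step of the proof removes width. We hash the neurons of a layer into cells, so that all neurons of a cell but one have a very small total field. For each cell we draw a short list of random patterns that does not depend on the input. Since $P_a$ is an exponential family, the log-odds between two patterns is linear in $a$, and one logistic gate can choose between them. Later neurons need only the index of the chosen pattern. Choosing among shared random candidates is the method of channel simulation~\citep{harsha}, which \citet{havasi} applied to random blocks of weights. We use the two-level hashing of \citet{fks} and the acceptance rule of \citet{barker}.

The second step removes depth. A segment of consecutive neurons with small total deficit must have internal weights of small Frobenius norm. For such a segment, a logarithmic number of simultaneous updates of all neurons gives a good proposal. We correct the remaining bias by rejection, cancelling the normalizing constants with the auxiliary variable of \citet{moller} and \citet{murray}. In this way $\tilde O(D)$ layers replace any number of layers.

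\section{Explaining DNN via Entropy Deficit}
This section examines which assumptions the guarantee depends on. In all three examples, $X$ is uniform on the unit circle in $\R^2$, $Y$ is an independent fair sign, and $m\ge2$. Every predictor then has $R=\frac12$. We say that a network \emph{memorizes} if $R_S\le0.01$. The statements hold for almost every $S$ and are proved in Appendix D.

\subsection{Explaining the Difference from Information Bottleneck}
Let $\mathrm{TC}(T)=\sum_vH(T_v)-H(T)$ be the total correlation. For a random training input,
\begin{equation}\label{eq:split}
\Delta_S=I(X;T)+\mathrm{TC}(T)+\sum_v\big(\log2-H(T_v)\big).
\end{equation}
Maximum entropy thus asks for neurons that are compressed, independent and balanced. The first two terms are the ones studied by \citet{achille}. The next example, in the spirit of \citet{hafez}, shows that these two are not enough.

\begin{proposition}\label{p:ib}
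A network with one hidden layer memorizes with $I(X;T)+\mathrm{TC}(T)\le\log m+2$.
\end{proposition}

A budget $D$ on the first two terms of \eqref{eq:split} therefore needs $e^{\Omega(D)}$ samples for uniform convergence in the plane. The same budget on all three terms needs $\tilde O(D^3)$.

\subsection{Explaining Shortcut and Activation}
With one hidden layer, the hidden neurons are independent given $X$. Then $\Delta_S$ exceeds their neuronwise deficit by at most $\log2$, and our theorem justifies the objective of \citet{zheng}. With one more layer that objective can miss overfitting entirely.

\begin{proposition}\label{p:marg}
For every $\beta>0$, a network with two hidden layers and a shortcut from the input memorizes while $\sum_{v<N}(\log2-H(T_v|X=x))\le\beta$ for all $x$ on the circle.
\end{proposition}

The ME principle enters our theorem twice. It gives the objective, and it gives the logistic form of a neuron. The second role also matters. Call a neuron \emph{rectified} if it is drawn from $P_{\max\{a_v,0\}}$.

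\begin{proposition}\label{p:relu}
A network of depth $O(\log m)$ with rectified hidden neurons memorizes with $\Delta_S=O(\log^2m)$.
\end{proposition}

Rectified networks of unbounded depth thus need $e^{\Omega(\sqrt D)}$ samples. The polynomial bound does not follow from noise and monotonicity alone.

\section{Conclusion and Future Work}
High joint entropy on the training set forces a stochastic logistic network to generalize, whatever its size, depth and weights. The entropy deficit acts as an effective number of neurons. Two directions remain open. (1) We have not determined whether the factor $\min\{L,D\}$ and the power $\varepsilon^{-4}$ in \eqref{eq:main} are necessary. (2) The theorem is informative when most neurons are noisy, and we do not claim that ordinary training produces such networks. It remains to study how well the deficit can be minimized as a regularizer.

\appendix
\section*{APPENDIX}

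\section{Proof of Maximum Entropy Generalization Theorem}
The upper bound combines the two theorems of Section 4. The lower bound uses standard constructions for threshold networks, in which $T_v=\sgn a_v$. The first construction below is due to \citet{baum}.

\begin{lemma}\label{l:shatter}
Threshold networks of depth at most $3$ with at most $3n+1$ neurons shatter a set of $n\max\{d,n\}$ points of $\R^d$, with all fields nonzero on this set.
\end{lemma}

\begin{proof}
Take $nd$ points in general position. Split the positive points into at most $n$ groups of size at most $d$. Each group lies on a hyperplane that contains no other point. The indicator of a thin slab around this hyperplane is half the difference of two threshold neurons. The output compares the sum of these indicators with $\frac12$.

Next take the points $x=ni+j$ on one axis, where $0\le i,j<n$, with labels $y_{ij}\in\{0,1\}$. Use a first layer of $n-1$ thresholds that separate the values of $i$. Every function of $i$ is affine in this layer. For each $0\le j'<n$, put two neurons in the second layer, testing
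\[
x-ni\ge j'-\tfrac12\qquad\text{and}\qquad x-ni\ge j'-\tfrac12+y_{ij'} .
\]
They differ exactly when $j=j'$ and $y_{ij}=1$. The output compares the sum of their differences with $1$.
\end{proof}

\begin{proof}[Proof of the theorem]
\emph{Upper bound.} Take the skeleton of the Network Compression Theorem. It does not depend on $S$, so the Program Generalization Theorem applies to it. Fix a sample for which its conclusion holds, and a network of depth at most $L$ with $\Delta_S\le D$. Let $f$ be the corresponding random program. Properties (a) and (b) give
\[
R\le\E R(f)+\varepsilon,\qquad \E R_S(f)=\Pr\nolimits_S(f(X)=-Y)+\E\abort(f)\le R_S+3\varepsilon .
\]
The bound for programs is affine in $R_S(f)$, $\abort(f)$ and $\cost(f)$, so we may average it over $f$. This yields
\[
R\le R_S+C\log\frac2\varepsilon\left[\varepsilon+\frac{\tilde O(Dd+L_0D^2/\varepsilon^2)\log(2mk+1)+\log\frac1{\varepsilon\delta}}{\varepsilon m}\right].
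\]
Now replace $\varepsilon$ by $c\varepsilon/\log(2/\varepsilon)$ and $\delta$ by $\delta/2$. Since $\log k=O(\log(2D/\varepsilon))$, condition \eqref{eq:main} gives $R\le R_S+\varepsilon$. Reversing all labels leaves $\Delta_S$ unchanged and turns $R,R_S$ into $1-R,1-R_S$. This gives the opposite inequality.

\emph{Lower bound.} Put $n=\lfloor(D-1)/3\rfloor$ and consider distributions on the $V=n\max\{d,n\}$ points of Lemma~\ref{l:shatter}. Any network with at most $3n+1$ neurons has $\Delta_S\le D$. Multiplying all parameters by a large number shows that each threshold network of the lemma is a limit of logistic networks on these points. So the conclusion of the theorem gives uniform convergence over all $2^V$ labelings. Empirical risk minimization then has excess risk less than $3\varepsilon$ with probability at least $1-\delta$.

For $\varepsilon',\delta<1/64$, agnostic learning of a class of VC dimension $V$ to excess risk $\varepsilon'$ with confidence $1-\delta$ needs at least $V/(320\varepsilon'^2)$ samples \citep[Theorem 5.2]{ab}. Finally, $V\ge c(Dd+D^2)$.
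\end{proof}

\section{Proof of Program Generalization Theorem}
We replace a program by a deterministic replay of small complexity, which works whenever the registers lie in a certain ellipsoid. Say that $z$ is \emph{covered} by $z^1,\dots,z^n$ if $z=\sum_jc_jz^j$ for some $c\in\R^n$ with $\|c\|_2\le1$. Three lemmas are needed.

\begin{lemma}\label{l:cover}
If $Z^0,\dots,Z^n$ are i.i.d.\ in $\R^r$, then $Z^0$ is covered by $Z^1,\dots,Z^n$ with probability at least $1-2r/n$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\R^{n+1}$ onto the column space of the matrix with rows $Z^j$. Its trace is at most $r$. By symmetry and Markov's inequality, $\Pi_{00}\le\frac12$ with probability at least $1-2r/n$. We have $Z^0=\sum_{j\ge0}\Pi_{0j}Z^j$ and $\sum_{j\ge0}\Pi_{0j}^2=\Pi_{00}$. When $\Pi_{00}\le\frac12$, the coefficients $c_j=\Pi_{0j}/(1-\Pi_{00})$, $j\ge1$, represent $Z^0$ and satisfy $\|c\|^2=\Pi_{00}/(1-\Pi_{00})\le1$.
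\end{proof}

\begin{lemma}\label{l:pac}
Fix $n$, $\lambda\in(0,\frac12]$ and a probability measure $\pi$ on a space $\Omega$. For each $\omega\in\Omega$ and each $n$-tuple $\mathbf x$ of inputs, let $\mathcal F_{\omega,\mathbf x}$ be a class of $\{0,1\}$-valued functions of $(x,y)$. Suppose it has at most $(2m+1)^{p(\omega)}$ restrictions to any $2m$ points. With probability at least $1-\delta$ over $S$, every random triple $(I,\omega,F)$ with $I\in[m]^n$ and $F\in\mathcal F_{\omega,x_I}$ satisfies
\[
(1-\lambda)\E F(X,Y)\le\E_SF(X,Y)+\frac nm+\frac{\mathcal K+\log(1/\delta)}{\lambda m},
\]
where $\mathcal K=\KL\big(\mathrm{law}(I,\omega)\,\|\,\mathrm{uniform}\otimes\pi\big)+\E p(\omega)\log(2m+1)$. The law of the triple may depend on $S$, and the expectations include the triple.
\end{lemma}

\begin{proof}
Fix $I$ and $\omega$, and condition on the sample points indexed by $I$. Let $\bar F$ be the population mean of $F$, and put
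\[
\Phi(I,\omega)=\sup_{F\in\mathcal F_{\omega,x_I}}\ \sum_{i\notin I}\big((1-\lambda)\bar F-F(x_i,y_i)\big).
\]
By Jensen's inequality, $\E e^{\lambda\Phi}$ can only increase if $\bar F$ in the $i$th term is replaced by $F(x_i',y_i')$ for an independent second sample. Swap the two points of each pair at random, and bound the supremum by the sum over restrictions. For a fixed restriction, the average over swaps is a product. Each factor equals $1$, or $e^{-\lambda^2}$, or
\[
\tfrac12\big(e^{\lambda-\lambda^2}+e^{-\lambda}\big)=e^{-\lambda^2/2}\cosh(\lambda-\lambda^2/2)\le1 .
\]
Hence $\E e^{\lambda\Phi}\le(2m+1)^{p(\omega)}$.

By Markov's inequality, with probability at least $1-\delta$ the integral of $e^{\lambda\Phi}(2m+1)^{-p(\omega)}$ under $\mathrm{uniform}\otimes\pi$ is at most $1/\delta$. The Donsker--Varadhan inequality then gives $\lambda\E\Phi\le\mathcal K+\log(1/\delta)$ for every law of $(I,\omega)$. The omitted terms with $i\in I$ add at most $n$.
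\end{proof}

For a run of a program, let $Z$ be its final register vector if it is complete, and $Z=0$ if it aborts. \emph{Landmarks} $Z^1,Z^2,\dots$ are the vectors of independent runs on independent uniform training inputs $x_{I_1},x_{I_2},\dots$. A further independent run is \emph{$n$-good} if it is complete and its vector is covered by $Z^1,\dots,Z^n$.

\begin{lemma}\label{l:replay}
Fix a skeleton, $n\le2m$ and $\lambda\in(0,\frac12]$. Fix a condition on the input, the label, the bits of a run and the first $n$ landmarks. Let $A$ be the event that the run is $n$-good and satisfies this condition, or let $A$ be the complement of that event. With probability at least $1-\delta$, every program $f$ on the skeleton satisfies
\[
\Pr(A)\le(1+2\lambda)\Pr\nolimits_S(A)+C\,\frac{\big(n(1+\cost(f))+q\big)\log(2mk+1)+\log(1/\delta)}{\lambda m}.
\]
On both sides the landmarks are drawn from $S$.
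\end{lemma}

\begin{proof}
We use the following fact~\citep{andrews,stefanski}. Let $s$ have the Kolmogorov distribution,
\[
\Pr(s\le t)=\frac{\sqrt{2\pi}}t\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8t^2)},
\]
and let $G$ be an independent standard normal. Then $2sG$ is standard logistic, so $\sgn(a+sG)\sim P_a$. The formula also shows that $\E s^{-2}<\infty$.

\emph{The prior.} The variable $\omega$ contains the bit strings of $n$ runs. For each logistic gate $g$, it also contains a set $M_g\subseteq[n]$, numbers $s_g,G'_g$ and a vector $G_g\in\R^n$. Under the prior these are all independent. The bit strings consist of fair coins, stopped by the abort rule. Each $j$ belongs to $M_g$ independently with probability $1/(kn+1)$. The $s_g$ are Kolmogorov, and $G_g,G_g'$ are standard normal. The inputs $x_I$ and the bit strings determine $Z^1,\dots,Z^n$.

\emph{The replay.} Fix $\omega$, $x_I$, parameters for the threshold gates, and vectors $\eta_g\in\R^{M_g}$. On input $x$, follow the skeleton, treating a logistic gate $g$ as follows. If $z_{V_g}$ is not covered by $Z^1_{V_g},\dots,Z^n_{V_g}$, abort. Otherwise let $c$ be its coefficient vector of least norm, and set
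\begin{equation}\label{eq:replay}
B_g=\sgn\Big(\sum_{j\in M_g}c_j\eta_{gj}+s_g\ip c{G_g}+s_g\sqrt{1-\|c\|^2}\,G_g'\Big).
\end{equation}
Let $\mathcal F_{\omega,x_I}$ consist of the indicators that the replay satisfies $A$, as the threshold parameters and the $\eta_g$ vary.

Once the earlier bits on $2m$ points are fixed, \eqref{eq:replay} is the sign of a fixed function plus a member of a linear space of dimension at most $|M_g|$. Such a class has VC dimension at most $|M_g|$, so by Sauer's lemma it has at most $(2m+1)^{|M_g|}$ restrictions. Threshold gates are counted in the same way. Lemma~\ref{l:pac} therefore applies with $p(\omega)=q+\sum_g|M_g|$.

\emph{The posterior.} Given $S$ and $f$, draw $I$ and the bit strings as landmarks of $f$. Put
\[
\alpha_{gj}=\ip{\theta_g}{Z^j_{V_g}},\qquad M_g=\{j:|\alpha_{gj}|>1\},\qquad \eta_{gj}=\alpha_{gj}\quad(j\in M_g).
\]
Let $\alpha_g^\circ$ be $\alpha_g$ with its entries in $M_g$ set to zero. Independently for each $g$, draw $s_g,G'_g$ as in the prior and draw $G_g$ normal with mean $\alpha_g^\circ/s_g$ and identity covariance. Give the threshold gates their parameters in $f$.

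Fix an input, and condition on the landmarks and the earlier bits. The argument of \eqref{eq:replay} is $\ip c{\alpha_g}=\ip{\theta_g}{z_{V_g}}$, plus $s_g$ times an independent standard normal. So the replay is distributed as a true run of $f$ that is stopped at its first uncovered gate. An $n$-good run is never stopped, since covering passes to subsets of coordinates. Thus $A$ has the same probability for the replay as for a true run.

\emph{The complexity.} By the chain rule and \eqref{eq:phi}, the pair consisting of $I$ and the bit strings contributes at most $n\cost(f)$ to the divergence. The sets $M_g$ contribute at most $1+\E\sum_g|M_g|\log(kn+1)$. The vectors $G_g$ contribute $\frac12\E s^{-2}\cdot\E\sum_g\|\alpha_g^\circ\|^2$. Moreover,
\[
\E\sum_g\big(|M_g|+\|\alpha_g^\circ\|^2\big)=\E\sum_{g,j}\min\{1,\alpha_{gj}^2\}\le n\cost(f).
\]
Hence $\mathcal K\le C(1+n\cost(f)+q)\log(2mk+1)$. Apply Lemma~\ref{l:pac} and use $1/(1-\lambda)\le1+2\lambda$.
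\end{proof}

\begin{proof}[Proof of the theorem]
We may assume $r\le\varepsilon m$, since otherwise the bound is trivial. Put $J=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le j\le J$, put $n_j=2^jr$ and $\lambda_j=2^j\varepsilon/4$. Then $n_j\le2r/\varepsilon\le2m$ and $\lambda_j\le\frac12$.

Let $A_j$ be the event that the output is wrong and $j$ is the least index for which the run is $n_j$-good. Let $A_*$ be the event that the run is not $n_J$-good. Then $R(f)\le\Pr(A_*)+\sum_j\Pr(A_j)$. On a random training input, the vector of the run and the landmarks are i.i.d., so Lemma~\ref{l:cover} gives
\[
\Pr\nolimits_S(A_j)\le4\cdot2^{-j},\qquad \Pr\nolimits_S(A_*)\le\abort(f)+2\varepsilon .
\]
Also $\sum_j\Pr_S(A_j)\le R_S(f)-\abort(f)$.

Apply Lemma~\ref{l:replay} to $A_j$ with $(n_j,\lambda_j)$ and to $A_*$ with $(n_J,\frac12)$, each with failure probability $\delta/(J+2)$. In every case $n/\lambda\le4r/\varepsilon$ and $1/\lambda\le4/\varepsilon$. Furthermore $2\lambda_j\Pr_S(A_j)\le2\varepsilon$. Adding the $J+2$ inequalities proves the theorem.
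\end{proof}

\section{Proof of Network Compression Theorem}
Lemmas \ref{l:pz}--\ref{l:call} simulate one layer. Lemmas \ref{l:seg} and \ref{l:trial} reduce any network to few layers. Throughout, $\ell$ is an integer larger than an absolute constant, and distances between laws are in total variation. For $a\in\R^n$ put
\[
\en(a)=\sum_v\min\{1,a_v^2\},\qquad \rho(a)=\|a\|^2-\max_va_v^2 .
\]
Both are zero for the empty vector. We will use
\begin{equation}\label{eq:en}
\sqrt{\en(a+a')}\le\sqrt{\en(a)}+\|a'\|,\qquad\|\tanh a\|^2\le\en(a).
\end{equation}
By \eqref{eq:phi}, the fields of a network with $\Delta_S\le D$ satisfy $\E_S\en(a)\le4D$.

\begin{lemma}\label{l:pz}
If $\sigma$ is uniform on $\{\pm1\}^n$, then $\Pr(|b+\ip w\sigma|\ge\|w\|/\sqrt2)\ge1/24$ for all $w\in\R^n$ and $b\in\R$.
\end{lemma}

\begin{proof}
Since $\E\ip w\sigma^4\le3\|w\|^4$, the Paley--Zygmund inequality gives $\Pr(\ip w\sigma^2\ge\|w\|^2/2)\ge1/12$. By symmetry, $b\ip w\sigma\ge0$ on at least half of this event.
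\end{proof}

\begin{lemma}\label{l:test}
Assign each coordinate of $a$ a uniform sign and one of two sides, all independently and uniformly. Let $h_1,h_2$ be the signed sums on the two sides, and put $\tau(a)=\E[\tanh^2h_1\tanh^2h_2]$. Then $\tau(a)\le\rho(a)$. If $\rho(a)\ge1$, then $\tau(a)\ge c_0$, where $c_0\in(0,1)$ is absolute.
\end{lemma}

\begin{proof}
The sum on the side without the largest coordinate has second moment at most $\rho(a)$. This gives the first claim.

Suppose $\rho(a)\ge1$ and give coordinate $v$ the mass $\min\{1,a_v^2\}$. The total mass exceeds the largest mass by at least $1$. Greedy assignment gives two groups whose masses differ by at most the largest mass, so both have mass at least $\frac12$. With probability at least $\frac14$, side $i$ receives at least half the mass of group $i$ for both $i=1,2$. Both sides then have squared norm at least $\frac14$. Their signs are independent, so Lemma~\ref{l:pz} gives $\tau(a)\ge\frac14\big(\tanh^2(8^{-1/2})/24\big)^2$.
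\end{proof}

\begin{lemma}\label{l:barker}
Let $\rho(a)\le1/\ell$ and $M=\lceil16e^3\ell\rceil$. Draw independent uniform patterns $\sigma^0,\dots,\sigma^M\in\{\pm1\}^n$. Start at index $0$. At step $j=1,\dots,M$, move from the current index $i$ to $j$ if a logistic gate with field $\frac12\ip a{\sigma^j-\sigma^i}$ returns $+1$. Then the law of the final pattern is within $e^{-\ell}$ of $P_a$.
\end{lemma}

\begin{proof}
Put $w(\sigma)=2^nP_a(\sigma)$. A move has probability $w(\sigma^j)/(w(\sigma^i)+w(\sigma^j))$. So the current pattern is a Markov chain that is reversible for $P_a$.

Let $a'$ be $a$ with a coordinate of largest absolute value set to zero. Then $w(\sigma)\le2e^{\ip{a'}\sigma}$. Under either $P_0$ or $P_a$, the mean of $\ip{a'}\sigma$ is at most $\|a'\|^2\le1/\ell$. By Hoeffding's inequality, under either law $w(\sigma)$ exceeds $w_*=2e^3$ with probability at most $e^{-2\ell}$.

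Run a second chain from a start drawn from $P_a$. Use the same proposals, and decide the moves of both chains by the same uniform variables $\zeta_j\in[0,1]$. Except with probability $(M+2)e^{-2\ell}$, all patterns involved have $w\le w_*$. In that case the chains merge at any step with $w(\sigma^j)\le w_*$ and $\zeta_j\le w(\sigma^j)/(2w_*)$. These events are independent over $j$, and each has probability $P_a(w\le w_*)/(2w_*)\ge1/(4w_*)$. The distance is therefore at most $(M+3)e^{-2\ell}\le e^{-\ell}$.
\end{proof}

\begin{lemma}\label{l:call}
For each integer $K\ge1$ there is a piece of skeleton, depending only on $K$ and $\ell$, with $O(K\ell^7)$ logistic gates, $O(K\ell^6)$ registers $\psi_j$ and an abort rule. For each $n$ there is a random seed, consisting of vectors $u_g,\sigma_j\in\R^n$, with the following property.

A call on $a\in\R^n$ draws a seed, gives gate $g$ the field $\ip{u_g}a$, and either aborts or returns $\sum_j\psi_j\sigma_j\in\{\pm1\}^n$. Its expected cost is $O(\ell^4\en(a))$. Its outcome is within $\gamma=CK\ell^5e^{-\ell}$ of that of an ideal call, which aborts with some probability $h(a)$ and otherwise returns an exact sample of $P_a$. Here $h(a)\le\gamma$ if $\en(a)\le K$, and $h(a)=1$ if $\en(a)>K'$, where $K'=O(K\ell^4)$.
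\end{lemma}

\begin{proof}
\emph{Construction.} Assign the coordinates independently and uniformly to $K$ buckets. For each bucket, draw $2\ell$ independent partitions, each assigning its coordinates independently and uniformly to $Q=\lceil8\ell^4/c_0^2\rceil$ cells. Write $a_A$ for the restriction of $a$ to a cell $A$.

Each cell is tested as follows. Draw $h_1,h_2$ as in Lemma~\ref{l:test} for the vector $\sqrt\ell\,a_A$. Use two gates with field $h_1$ and two with field $h_2$. The product of the four bits has mean $\tau(\sqrt\ell\,a_A)$. Repeat this independently $\lceil32\ell/c_0^2\rceil$ times, and let the cell pass if the average product is at most $3c_0/4$. By Lemma~\ref{l:test} and Hoeffding's inequality, a cell with $\rho(a_A)\le c_0/(2\ell)$ passes and a cell with $\rho(a_A)>1/\ell$ fails, in each case except with probability $e^{-\ell}$.

In each bucket, select the first partition all of whose cells pass. Abort if some bucket has none. In each cell, run the chain of Lemma~\ref{l:barker} with fresh patterns, using one gate for every pair $i<j$. There is one register for each cell and each index. It equals $1$ if the cell is selected and its chain ends at that index, and $0$ otherwise. The corresponding seed vector is that pattern, extended by zeros. The registers and the abort rule depend only on the bits, as required.

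\emph{Cost.} Every gate of a cell $A$ has a field with second moment at most $\ell\|a_A\|^2$. Its expected cost is thus at most $\min\{1,\ell\|a_A\|^2\}\le\ell\en(a_A)$. Each cell has $O(\ell^2)$ gates and each coordinate lies in $2\ell$ cells. The cost bound follows.

\emph{Distance from an ideal call.} Let $\mathcal G$ be the event that the call does not abort and every selected cell has $\rho(a_A)\le1/\ell$. Put $h(a)=1-\Pr(\mathcal G)$. The probability of returning a vector outside $\mathcal G$ is at most $2\ell KQe^{-\ell}$. The event $\mathcal G$ depends only on the buckets, partitions and tests. Given these, the selected cells partition the coordinates and their chains are independent. By Lemma~\ref{l:barker}, on $\mathcal G$ the returned vector is within $KQe^{-\ell}$ of $P_a$. Finally, $\mathcal G$ is impossible if $\en(a)>K'=2KQ$.

\emph{Abort probability.} Let $\en(a)\le K$ and put $\mu_v=\min\{1,a_v^2\}$. The mass $\sum\mu_v$ of a bucket is a sum of independent variables in $[0,1]$ and has mean at most $1$. It therefore exceeds $\ell$ with probability at most $e^{e-1}e^{-\ell}$. Consider a bucket of mass at most $\ell$. For a cell $A$ put $\rho'_A=\sum_A\mu_v-\max_A\mu_v$. Then
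\[
(\rho'_A)^2\le\sum_{v,v'\in A,\ v\ne v'}\mu_v\mu_{v'} .
\]
For one random partition this gives $\E\sum_A(\rho'_A)^2\le\ell^2/Q$. By Markov's inequality, with probability at least $\frac12$ all its cells have $\rho'_A\le c_0/(2\ell)$. In that case $\rho(a_A)=\rho'_A$, because $\rho'_A<1$. One of the $2\ell$ partitions has this property except with probability $e^{-\ell}$. A union bound over buckets and tests gives $h(a)\le\gamma$.
\end{proof}

From now on put $\kappa=1/(20(\ell+2))$. For a segment of consecutive neurons, we reuse $T$ for its neurons and $W$ for its internal weight matrix. Its fields are $b+WT$, where the \emph{external field} $b$ is affine in the input and the earlier neurons. Given $b$, the segment has law $t\mapsto P_{b+Wt}(t)$.

\begin{lemma}\label{l:seg}
If $\Delta_S\le D$, the neurons can be cut into at most $768D/\kappa^2+1$ segments, each with $\|W\|_F\le\kappa$. Their external fields satisfy $\E_S\sum_{\mathrm{segments}}\en(b)\le1600D$.
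\end{lemma}

\begin{proof}
Put $\eta=\kappa^2/384$ and call $\E_S\varphi(a_v)$ the deficit of neuron $v$. Repeatedly cut off the longest initial segment of total deficit at most $\eta$, or a single neuron if its deficit exceeds $\eta$. Any two consecutive segments have total deficit more than $\eta$, so there are at most $2D/\eta+1$ segments.

A single neuron has $W=0$. For any other segment, there are a training input and values of the earlier neurons given which its law has divergence at most $\eta$ from uniform. Condition on these. By Pinsker's inequality, the law is within $\sqrt{\eta/2}\le1/48$ of uniform. Let $w_v$ be row $v$ of $W$. By Lemma~\ref{l:pz}, $|a_v|\ge\|w_v\|/\sqrt2$ with probability at least $1/48$. The chain rule and \eqref{eq:phi} now give
\[
\eta\ge\frac1{192}\sum_v\min\{1,\|w_v\|^2/2\}.
\]
Since $192\eta<1$, it follows that $\|W\|_F^2\le384\eta=\kappa^2$.

For the last claim, write $T=\tanh a+\xi$ within a segment. The $\xi_v$ are martingale differences of variance at most $1$, so $\E\|W\xi\|^2\le\kappa^2$. By \eqref{eq:en},
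\[
\sqrt{\en(b)}\le(1+\kappa)\sqrt{\en(a)}+\|W\xi\| .
\]
Hence $\E_S\en(b)\le5\E_S\en(a)+2\kappa^2$. The sum over segments is at most $20D+1536D+1\le1600D$.
\end{proof}

\begin{lemma}\label{l:trial}
Let $W$ be strictly lower triangular with $\|W\|_F\le\kappa$. A trial with external field $b$ starts from $T^0=0$. For $j=0,\dots,\ell+1$ it sets $a^j=b+WT^j$ and draws $T^{j+1}\sim P_{a^j}$. It then computes
\[
\Lambda=\ip{T^{\ell+1}-T^{\ell+2}}{W(T^{\ell+1}-T^\ell)},
\]
and accepts $T^{\ell+1}$ if $\zeta\le e^{\Lambda-1}$, where $\zeta$ is uniform on $[0,1]$.

\noindent(i) For all $b$ and $j$, $\E\en(a^j)\le8\en(b)+1$ and $\Pr\big(\en(a^j)>8\en(b)+2\big)\le e^{-\ell}$.

\noindent(ii) If $\en(b)\le4^\ell$, the trial accepts with probability at least $\frac14$. Given acceptance, the law of $T^{\ell+1}$ is within $e^{-\ell}$ of $t\mapsto P_{b+Wt}(t)$.
\end{lemma}

\begin{proof}
We use the norm $\|Y\|_{\psi_2}=\inf\{s>0:\E e^{Y^2/s^2}\le2\}$. Put $\xi^j=T^j-\tanh a^{j-1}$ and $N_j=\|W\xi^j\|$. Given the past, the coordinates of $\xi^j$ are independent and centered, and each lies in an interval of length $2$. For an independent standard normal vector $G$, Hoeffding's lemma gives
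\[
\E e^{N_j^2/(4\kappa^2)}=\E e^{\ip G{W\xi^j}/(\sqrt2\kappa)}\le\E e^{\|W^\top G\|^2/(4\kappa^2)}\le\Big(1-\frac{\|W\|_F^2}{2\kappa^2}\Big)^{-1/2}\le\sqrt2 .
\]
So $\|N_j\|_{\psi_2}\le2\kappa$.

(i) By \eqref{eq:en}, $\sqrt{\en(a^j)}\le\sqrt{\en(b)}+\kappa\sqrt{\en(a^{j-1})}+N_j$. Iterating gives $\sqrt{\en(a^j)}\le2\sqrt{\en(b)}+Y$ with $\|Y\|_{\psi_2}\le4\kappa$. Both claims follow from $\E Y^2\le16\kappa^2$ and $\Pr(Y>1)\le2e^{-1/(16\kappa^2)}$.

(ii) Put $\Gamma^j=a^{j+1}-a^j=W(T^{j+1}-T^j)$, $\Gamma=\Gamma^\ell$ and $\mathcal Z(a)=\prod_v2\cosh a_v$. Averaging over $T^{\ell+2}$ gives
\[
\E\big[e^\Lambda\mid T^\ell,T^{\ell+1}\big]=e^{\ip{T^{\ell+1}}\Gamma}\frac{\mathcal Z(a^\ell)}{\mathcal Z(a^{\ell+1})}=\frac{P_{a^{\ell+1}}(T^{\ell+1})}{P_{a^\ell}(T^{\ell+1})}.
\]
Therefore
\begin{equation}\label{eq:exact}
\E\big[e^\Lambda\,\mathbf 1\{T^{\ell+1}=t\}\big]=P_{b+Wt}(t)\qquad\text{for every }t .
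\end{equation}

It remains to show that the event $\Lambda>1$ contributes little to \eqref{eq:exact}. We have $\|\Gamma^0\|\le\kappa\sqrt{\en(b)}+N_1$. Since $\tanh$ is $1$-Lipschitz, we also have $\|\Gamma^j\|\le\kappa\|\Gamma^{j-1}\|+N_j+N_{j+1}$ for $j\ge1$. As $\en(b)\le4^\ell$, it follows that $\|\Gamma\|\le\kappa+\sum_jc_jN_j$, with constants $c_j\ge0$ of sum at most $4$. Thus $\|\Gamma\|$ has $\psi_2$-norm at most $10\kappa$.

Since $\tanh$ is increasing, $\ip{\tanh a^\ell-\tanh a^{\ell+1}}\Gamma\le0$. Hence
\[
\Lambda\le\mathcal M:=\ip{\xi^{\ell+1}}\Gamma-\ip{\xi^{\ell+2}}\Gamma .
\]
Reveal the coordinates of $T^{\ell+1}$ in order, and then those of $T^{\ell+2}$. Because $W$ is strictly lower triangular, $\Gamma_v$ is known before $\xi^{\ell+1}_v$ is revealed. So $\mathcal M$ is a sum of martingale differences, and Hoeffding's lemma gives $\E e^{2\lambda\mathcal M-4\lambda^2\|\Gamma\|^2}\le1$ for every $\lambda$. Take $\lambda=\ell+2$, so that $4\lambda^2=(10\kappa)^{-2}$. By the Cauchy--Schwarz inequality,
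\[
\E e^{\lambda\Lambda}\le\big(\E e^{4\lambda^2\|\Gamma\|^2}\big)^{1/2}\le\sqrt2,\qquad\text{so}\qquad\E\big[e^\Lambda\mathbf 1\{\Lambda>1\}\big]\le\sqrt2\,e^{-\ell-1}\le e^{-\ell}.
\]

Let $\nu(t)$ be the probability that the trial accepts $t$. By \eqref{eq:exact} and the last bound, $e\nu(t)\le P_{b+Wt}(t)$ for all $t$, and $\sum_te\nu(t)\ge1-e^{-\ell}$. In particular the trial accepts with probability at least $\frac14$. Both the normalized law $\nu/\sum\nu$ and the law of the segment dominate $e\nu$, so they are within $e^{-\ell}$ of each other.
\end{proof}

\begin{proof}[Proof of the theorem]
Put $K=\lceil13000D/\varepsilon\rceil$ and $\ell=\lceil C_1\log(2D/\varepsilon)\rceil$. Call a quantity \emph{negligible} if it is at most $(\ell D/\varepsilon)^Ce^{-\ell}$, where $C$ does not depend on $C_1$. For a large absolute $C_1$, the negligible terms below add up to at most $\varepsilon$, and $K'\le4^\ell$.

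The program has a constant register and makes a sequence of calls from Lemma~\ref{l:call}, with independent seeds. If the argument of a call is linear in the earlier registers, then so are the fields of its gates. Its returned vector is linear in the new registers. Hence, once all seeds and the variables $\zeta$ below are drawn, we have a program on a fixed skeleton. Its last gate is a threshold gate that reads the simulated $T_N$ from the registers, and this gate adds at most $r-d$ to $q$.

Fix an input. Each call has a fresh seed, and its argument depends only on the input and on earlier outcomes. Replacing all calls by ideal calls therefore changes the law of the sequence of arguments and outcomes by a negligible amount. Given its argument $a$, a call has expected cost at most $\min\{k,C\ell^4\en(a)\}$. The expectation of this bounded quantity also changes negligibly. So it suffices to analyze ideal calls.

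\emph{Case $L\le D$.} Group the neurons into $L$ layers, some possibly empty, by the length of the longest path ending at each. Make one call per layer, on its vector of fields. Then $k$, $r-d$ and $q$ are $\tilde O(LK)$.

With ideal calls, the program is a true run of the network that may abort at each layer. This gives (a). On a random training input, the fields of a true run satisfy $\en(a)\le K$ except with probability $4D/K\le\varepsilon$. So the abort probability is at most $\varepsilon+L\gamma$. The expected cost is $O(\ell^4D)$. This gives (b).

\emph{Case $L>D$.} Take the segments of Lemma~\ref{l:seg}, and add empty ones until there are exactly $\lfloor768D/\kappa^2\rfloor+1=O(\ell^2D)$. For each segment in turn, perform $4\ell$ independent trials from Lemma~\ref{l:trial}. A trial consists of $\ell+2$ calls and one threshold gate. Indeed, $\Lambda-1-\log\zeta$ is a quadratic polynomial in the registers of three calls, so it is linear in $O(K^2\ell^{12})$ fixed functions of the bits.

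Abort if any call aborts or if no trial accepts. Otherwise give the segment the first accepted vector. To make this vector linear in the registers, add the products of each register of a trial with the indicator that this trial is the first to accept. Altogether there are $O(\ell^4D)$ calls and $O(\ell^3D)$ threshold gates. Hence $k$ and $r-d$ are $\tilde O(DK)$, and $q=\tilde O(DK^2)$.

With ideal calls, the trials are exact trials that may be interrupted by the abort of a call. Suppose a segment is reached with external field $b$. If $\en(b)>K'$, its first call has argument $b$ and aborts. Otherwise Lemma~\ref{l:trial}(ii) applies. In that case the uninterrupted trials can be coupled with an exact sample of the segment so that, except with probability $2e^{-\ell}$, some trial accepts and the first accepted vector equals this sample. Doing this for each segment couples the program with a true run. Except with negligible probability, the two agree until a call aborts. This gives (a).

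Now take a random training input. By Lemma~\ref{l:seg}, except with probability $\varepsilon$, all external fields of the true run satisfy $\en(b)\le1600D/\varepsilon$. In a segment reached with such a field, Lemma~\ref{l:trial}(i) shows that each call has $\en(a)\le K$ except with probability $e^{-\ell}$. Such a call aborts with probability at most $\gamma$. The total abort probability is therefore at most $\varepsilon$ plus a negligible term.

Finally, each segment makes $O(\ell^2)$ calls. By the coupling and Lemmas \ref{l:trial}(i) and \ref{l:seg}, their total expected cost is, up to a negligible term, at most
\[
C\ell^6\sum_{\mathrm{segments}}\big(8\,\E_S\en(b)+1\big)=O(\ell^8D).
\]
The threshold gates add $O(\ell^3D)$. This gives (b).
\end{proof}

\section{Proofs of the Propositions on Information Bottleneck and DNN Design}
Almost surely the training inputs are distinct. For small $\eta\in(0,1)$, the affine function $g_i(x)=\ip{x_i}x-1+\eta$ is positive at $x_i$ and negative at the other training inputs. It satisfies $|g_i|\le2$ on the circle. In each construction, we multiply all fields by a common factor and compute in the limit where this factor tends to infinity. The bounds have slack, so they hold for a large finite factor.

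\begin{proof}[Proof of Proposition~\ref{p:ib}]
Use $m$ hidden neurons with fields $g_i(x)$, and give the output the field $\sum_iy_i(T_i+1)$. In the limit the training error is zero. Each hidden neuron equals $+1$ with probability $1/m$, so it has entropy at most $(\log m+1)/m$. Hence
\[
I(X;T)+\mathrm{TC}(T)\le\sum_vH(T_v)\le\log m+1+\log2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:marg}]
The first layer has $n$ groups of $2t$ neurons with field zero. Let $S_j$ be the sum of group $j$. The probability $p=\Pr(S_j=0)$ tends to zero as $t$ grows. Take $n=\lceil5/p\rceil$.

The second layer has neurons $V_{ij}$ with fields $2S_j+g_i(x)$, and neurons $V_j'$ with fields $2S_j-1$. The output has field $\sum_{i,j}y_i(V_{ij}-V_j')$. If $S_j\ne0$, then $V_{ij}=V_j'=\sgn S_j$ for all $i$, and group $j$ contributes nothing to the output. If $S_j=0$ and $x=x_i$, it contributes $2y_i$. So the training error is at most $(1-p)^n\le e^{-5}<0.01$.

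By the symmetry of $S_j$, every neuron of the second layer has mean at most $p$ in absolute value. This holds in the limit, uniformly over the circle. A sign with mean $\mu$ has entropy at least $\log2-\mu^2$. The neuronwise deficit of the hidden neurons is therefore at most $(m+1)np^2$, which tends to zero with $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:relu}]
Take a complete binary tree with between $m$ and $2m$ leaves, and put $n$ rectified neurons at each node, with $n$ odd. Assign a different leaf to each $i$ with $y_i=1$, and give its neurons the field $g_i(x)$. The other leaves have field $-1$. The neurons of an inner node have as their field the sum of the $2n$ neurons of its children, minus $n/2$. The logistic output has as its field the sum at the root, minus $n/2$.

Call a node on if its field is positive. Its neurons then all equal $+1$. Otherwise they are independent fair coins. On input $x_i$, we want the nodes on the path from the leaf of $i$ to the root to be on if $y_i=1$, and all other nodes to be off. Suppose the children of a node are in their intended states. By Hoeffding's inequality, the node is in its intended state except with probability $e^{-n/16}$. The same bound holds for the output. So all states and the output are as intended except with probability $5me^{-n/16}$.

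Take $n$ to be a sufficiently large multiple of $\log m$, rounded to an odd integer. Then the network memorizes, and the exceptional event contributes at most $1$ to the deficit. Outside this event only $O(n\log m)$ neurons have nonzero conditional mean, and each contributes at most $\log2$. Hence $\Delta_S=O(\log^2m)$.
\end{proof}

\end{document}
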